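\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algpseudocode}
\floatstyle{ruled}
\newfloat{algorithm}{ht}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ht}{\mathbb{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle_*}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vxi}{\boldsymbol{\xi}}
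\newcommand{\xh}{\hat{\x}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{Compressive Sensing at the Cost of Least Squares:\\ An Implicit Frame Reconstruction Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The success of $\ell_1$ minimisation depends only on the kernel of the measurement matrix, whereas the standard guarantees for fast thresholding algorithms need a two-sided restricted isometry. We give a randomised iterative algorithm that works with an arbitrary $m\times n$ matrix and recovers every signal that $\ell_1$ minimisation recovers with a fixed margin. It uses $\Ot(mn+m^\omega)$ arithmetic operations per bit of accuracy, where $\omega$ is the exponent of matrix multiplication. This is the cost of a single dense least squares problem, and no isometry constant or condition number of the matrix appears in it. Interior point methods give $\Ot(mn+m^{2.5})$.

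With no assumption on the signal, the same method solves $\ell_1$ minimisation and $\ell_\infty$ regression to within a factor $1+\varepsilon$ in $\Ot(\varepsilon^{-2}(mn+m^\omega))$ operations. We also give a modification whose cost is nearly linear in the number of non-zero matrix entries when only a lower restricted isometry bound is known.
\end{abstract}

\section{Introduction}

Compressive sensing recovers a signal with few non-zero components from far fewer linear measurements than its length. Formally, we are given a matrix $\Phi\in\R^{m\times n}$ with $m\le n$ and observations $\y=\Phi\x+\e$, and we wish to find the $s$-sparse vector $\x$. The benchmark decoder \cite{CT,Don} is $\ell_1$ minimisation, or basis pursuit:
\begin{equation}\label{eq:bp}
 \nm{\y}_\Phi:=\min\{\nm{\z}_1:\Phi\z=\y\}.
\end{equation}
Since this is a linear program, much work has gone into cheaper substitutes, such as iterative hard thresholding \cite{BD} and CoSaMP \cite{NT}. These cost $O(mn)$ operations per bit of accuracy, but their guarantees require the restricted isometry property (RIP). Basis pursuit needs only the null space property, which is strictly weaker even if we may replace $\Phi$ by any matrix with the same kernel \cite{CCW}.

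Pope \cite{Pope} viewed hard thresholding as a form of the frame reconstruction algorithm, and argued that with a suitable step-length only the \emph{lower} restricted isometry bound matters. That argument does not hold (see Section~\ref{sec:comparison}), but it leaves a natural question. Linear frame reconstruction is a least squares problem, which costs $\Ot(mn+m^\omega)$ operations for every frame \cite{CW,NN}. Can sparse reconstruction be done at the same cost, for every frame on which basis pursuit works?

We show that it can. We change the inner product on $\R^m$ so that the columns of $\Phi$ become a weighted tight frame of short vectors. In this geometry $\Ot(m)$ greedy steps suffice. We cannot afford to write down the transformed matrix, or to apply the inverse frame operator at each step. The key observation is that the accumulated residual moves only $\Ot(\sqrt h)$ in \emph{any} $h$ consecutive steps. This allows random sketches to simulate those $h$ steps in $\Ot(hn)$ operations.

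Since the transformed frame is never formed, we call the method ``Implicit Frame Reconstruction'', or IFR.

\subsection{Paper Overview}
Section~\ref{sec:background} collects what we need about $\ell_1$ minimisation, frames and sketches. Section~\ref{sec:ifr} describes the algorithm and proves the main results, Theorems~\ref{thm:main} and~\ref{thm:approx}. Section~\ref{sec:mod} gives three modifications, including one for sparse matrices. Section~\ref{sec:comparison} compares the results and the techniques with earlier work.

\subsection{Notation}
The matrix $\Phi$ has rank $m$, non-zero columns $\varphi_1,\dots,\varphi_n$, and $\nnz(\Phi)$ non-zero entries. For an index set $\Gamma$, the vector $\x_\Gamma$ equals $\x$ on $\Gamma$ and vanishes elsewhere. We write $\x^s=\Ht_s(\x)$ for the vector that keeps the $s$ entries of $\x$ of largest magnitude.

Costs are counted in exact real arithmetic, where comparisons, square roots and uniform random draws are also unit operations. We fix any $\omega>2$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations, for example $\omega=2.372$ \cite{ADV}. Inversion and Cholesky factorisation then have the same cost. The permitted failure probability is $p\le 1/2$. The notation $\Ot$ hides a fixed power of the logarithms of $n$, $1/p$, and the parameters $k$, $1/\varepsilon$, $1/\alpha$ introduced below.

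\section{Background}\label{sec:background}

\subsection{Compressive Sensing}
Let $0<\alpha\le1$. We say that $\x$ has \emph{margin} $\alpha$ if
\begin{equation}\label{eq:margin}
 \nm{\x+\vv}_1\ge\nm{\x}_1+\alpha\nm{\vv}_1\qquad\text{for all }\vv\in\ker\Phi .
\end{equation}
The matrix has the \emph{null space property} of order $s$ with constant $\rho<1$ if $\nm{\vv_\Gamma}_1\le\rho\nm{\vv_{\Gamma^c}}_1$ for all $\vv\in\ker\Phi$ and $|\Gamma|\le s$. The following facts are known; see \cite{FR,RBA} for (a) and (b), and \cite{Ol,LM} for (c).

\begin{lem}\label{lem:margin}
\begin{enumerate}
\item[(a)] A vector $\x$ is the unique minimiser of \eqref{eq:bp} for $\y=\Phi\x$ if and only if it has a positive margin.
\item[(b)] Under the null space property, every $s$-sparse vector has margin $(1-\rho)/(1+\rho)$.
\item[(c)] Suppose that $\nm{\varphi_i}_2\le1$ for all $i$, and that $\nm{\Phi\vv}_2^2\ge\mu\nm{\vv}_2^2$ for all $\hat s$-sparse $\vv$. Then
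\begin{equation}\label{eq:maurey}
 \mu\nm{\vv}_2^2\le\nm{\Phi\vv}_2^2+\nm{\vv}_1^2/\hat s\qquad\text{for all }\vv\in\R^n .
\end{equation}
If $\hat s\ge9s/\mu$, then every $s$-sparse vector has margin $1/3$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Gamma$ be the support of $\x$ and put $D(\vv)=\sum_{i\in\Gamma}\sgn(x_i)v_i+\nm{\vv_{\Gamma^c}}_1$. Then $\nm{\x+\vv}_1\ge\nm{\x}_1+D(\vv)$, with equality for small $\vv$. Compactness of the unit sphere of $\ker\Phi$ gives (a), and $D(\vv)\ge\nm{\vv}_1-2\nm{\vv_\Gamma}_1$ gives (b).

For (c), choose $i$ with probability $|v_i|/\nm{\vv}_1$ and form the vector with the single entry $\sgn(v_i)\nm{\vv}_1$ in position $i$. The mean $\hat\vv$ of $\hat s$ independent copies is $\hat s$-sparse and has expectation $\vv$. Hence $\E\nm{\hat\vv}_2^2\ge\nm{\vv}_2^2$ and $\E\nm{\Phi\hat\vv}_2^2\le\nm{\Phi\vv}_2^2+\nm{\vv}_1^2/\hat s$, which proves \eqref{eq:maurey}. On the kernel it follows that $\nm{\vv_\Gamma}_1\le\sqrt s\nm{\vv}_2\le\nm{\vv}_1/3$.
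\end{proof}

\subsection{Frames}
Given positive weights $w_i$, let $W=\mathrm{diag}(w_i)$ and $w=\sum_iw_i$. Define the frame operator, an inner product on $\R^m$ with norm $\nm{\cdot}_*$, and a dual frame by
\[
 S=\Phi W\Phi^\tr,\qquad \ip{\vu}{\vv}=\vu^\tr S^{-1}\vv,\qquad \Psi=W\Phi^\tr S^{-1}.
\]
Then $\Phi\Psi$ is the identity, and the weighted frame is tight:
\begin{equation}\label{eq:tight}
 \sum_iw_i\ip{\varphi_i}{\vv}^2=\nm{\vv}_*^2 .
\end{equation}
The \emph{leverage scores} $w_i\nm{\varphi_i}_*^2$ lie in $(0,1]$ and sum to $m$. For any weights, estimates lying between each score and twice that score can be computed with probability $1-p$ in $\Ot(\nnz(\Phi)+m^\omega)$ operations \cite{NN}. The next lemma is a coarse version of the John ellipsoid iteration of \cite{CCLY}.

\begin{lem}\label{lem:frame}
Let $J=\lceil\log_2(2n/m)\rceil$. In $\Ot(\nnz(\Phi)+m^\omega)$ operations we can compute, with probability $1-p$, weights with $w_i\le4J$ and $w\le4Jm$, together with $S^{-1}$ at a further cost of $\Ot(\nnz(\Phi)+m^\omega)$ up to the replacement described below, such that for all $\z\in\R^n$ and $\vv\in\R^m$
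\begin{equation}\label{eq:frame}
 \nm{\Phi\z}_*\le\nm{\z}_1,\qquad
 \nm{\Phi^\tr S^{-1}\vv}_2^2\le\frac nm\nm{\vv}_*^2,\qquad
 \nm{\Psi\vv}_1\le\sqrt w\,\nm{\vv}_* .
\end{equation}
The replacement sets all but $\Ot(m)$ of the weights to zero and rescales the others. After it, \eqref{eq:tight} and \eqref{eq:frame} still hold, $S^{-1}$ is known exactly, and
\begin{equation}\label{eq:weights}
 m\le w=\Ot(m),\qquad \max_iw_i=\Ot(1).
\end{equation}
\end{lem}

\begin{proof}
Put $w_i^{(1)}=m/n$. For $j=1,\dots,J$, let $S_j$ be the frame operator of $w^{(j)}$ and let $w^{(j+1)}$ be the estimates of its leverage scores. Then
\[
 \prod_{j=1}^J\varphi_i^\tr S_j^{-1}\varphi_i\le\frac{w_i^{(J+1)}}{w_i^{(1)}}\le2^J,
\]
so for each $i$ some factor is at most $2$. Take $w_i=2\sum_{j\le J}w_i^{(j)}$. Since $S\succeq2S_j$ for every $j$, we have $\nm{\varphi_i}_*\le1$, which gives the first inequality. The second follows from $S\succeq(m/n)\Phi\Phi^\tr$. The third follows from \eqref{eq:tight} and the Cauchy--Schwarz inequality.

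Forming $S$ from all $n$ columns would be too expensive, so we sample. Draw $N=\lceil Cw\log(n/p)\rceil$ indices independently with probabilities $w_i/w$, and give each draw the weight $2w/N$. The new frame operator $S'$ has mean $2S$, and each of its $N$ terms is $\preceq(2w/N)S$ because $\nm{\varphi_i}_*\le1$. For a large constant $C$, the matrix Chernoff inequality \cite{Tr} gives $S'\succeq S$ except with probability $me^{-N/(8w)}$. This preserves the first two inequalities of \eqref{eq:frame}, and the third holds for any non-negative weights with invertible frame operator.

The new weights sum to $2w$. Each index is drawn $\Ot(1)$ times in expectation, so the scalar Chernoff inequality gives the bound on the largest weight. Only $\Ot(m)$ columns remain, so $S'$ is formed and inverted in $\Ot(m^\omega)$ operations.
\end{proof}

From now on $W$, $w$, $S$ and $\Psi$ refer to the sampled weights. Applying $\Psi$ to one vector costs $O(\nnz(\Phi)+m^2)$.

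\subsection{Random Sketches}
We use two standard estimators.

\begin{lem}\label{lem:sketch}
There is an absolute constant $C_0\ge1$ such that the following hold for every integer $\ell\ge1$.
\begin{enumerate}
\item[(a)] Let $LL^\tr=S^{-1}$, and let $\vg_1,\dots,\vg_q$, with $q\ge\ell$, be the images under $L$ of independent vectors of random signs. For a fixed $\vv$ put $\tilde\vu=\frac1q\sum_j(\vg_j^\tr\vv)\vg_j$. Except with probability $2ne^{-\ell}$,
\[
 \nm{\Phi^\tr\tilde\vu-\Phi^\tr S^{-1}\vv}_\infty\le C_0\nm{\vv}_*\sqrt{\ell/q}.
\]
\item[(b)] \emph{(CountSketch \cite{CCF}.)} For every $N$ there is a random matrix $Q$ with $O(\ell N)$ rows, $n$ columns and $O(\ell)$ non-zero entries per column, with the following property. For a fixed $\vc\in\R^n$, we can compute from $Q\vc$ in $O(\ell n)$ operations a vector $\hat\vc$ with $\nm{\hat\vc-\vc}_\infty\le2\nm{\vc}_2/\sqrt N$, except with probability $ne^{-\ell}$.
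\end{enumerate}
\end{lem}

\begin{proof}
The product $(\vg_j^\tr\varphi_i)(\vg_j^\tr\vv)$ has mean $\ip{\varphi_i}{\vv}$. Both factors are sub-Gaussian, so its sub-exponential norm is $O(\nm{\varphi_i}_*\nm{\vv}_*)$. Bernstein's inequality \cite[Section~2.8]{Ver} gives (a).

For (b), hash the coordinates into $N$ buckets with random signs. The signed bucket of $i$ estimates $c_i$ without bias and with variance at most $\nm{\vc}_2^2/N$. It therefore has the stated accuracy with probability at least $3/4$. Take the median of $8\ell+1$ repetitions.
\end{proof}

\section{Reconstruction Algorithm}\label{sec:ifr}

\subsection{IFR -- Implicit Frame Reconstruction Algorithm}
The basic routine, Algorithm~\ref{alg:inner}, looks for a solution of $\Phi\z=\y$ near a given non-empty compact convex set $\cC$ inside the unit $\ell_1$ ball. It accesses $\cC$ only by maximising linear functions. For a tolerance $0<\varepsilon\le1$ we set
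\[
 \ell=\Big\lceil C_1\log\frac n{\varepsilon p}\Big\rceil,\qquad\Lambda=64\ell^3,\qquad T=\lceil4\Lambda w/\varepsilon^2\rceil=\Ot(m/\varepsilon^2).
\]
The constant $C_1$ is large enough that $\ell\ge4+\log_2T$ and $(T^2+6nT+2)e^{-\ell}\le p/2$.

\begin{algorithm}
\caption{Implicit frame iteration}\label{alg:inner}
\textbf{Input:} $\Phi$, $\y$, a convex set $\cC$ in the unit $\ell_1$ ball, and a tolerance $\varepsilon$.\\
\textbf{Output:} A solution $\xh$ near $\cC$, or a certificate $\vu$ that $\cC$ contains no solution.
\begin{algorithmic}[1]
\State \textbf{if} $\nm{\y}_*>1$ \textbf{then return} $\vu=S^{-1}\y$
\State $\vr_0\gets\mathbf 0$
\For{$t=0,\dots,T-1$}
 \State $\vc_t\gets$ the estimate of $\Phi^\tr S^{-1}\vr_t$ described below
 \State $\z_t\gets$ a maximiser of $\vc_t^\tr\z$ over $\z\in\cC$
 \State \textbf{if} $\vc_t^\tr\z_t<\ip{\y}{\vr_t}-1$ \textbf{then return} $\vu=S^{-1}\vr_t$
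 \State $\vxi_t\gets\sgn(z_{t,i})$ times the $i$-th unit vector with probability $|z_{t,i}|$, and $\mathbf 0$ otherwise
 \State $\vr_{t+1}\gets\vr_t+\y-\Phi\vxi_t$
\EndFor
\State $\bar\z\gets\frac1T\sum_t\z_t$
\State \textbf{return} $\xh=\bar\z+\Psi(\y-\Phi\bar\z)$
\end{algorithmic}
\end{algorithm}

It remains to specify $\vc_t$. A \emph{block} is an integer interval $B=[a,a+h)\subset[0,T)$, where $h$ is a power of two dividing $a$. Its \emph{displacement} is $\vv_B=\vr_{a+h}-\vr_a$. Put
\[
 q_h=\lceil16C_0^2\ell^3\Lambda h\rceil,\qquad N_h=\lceil1024\,\ell^2\Lambda hn/m\rceil .
\]
All blocks of length $h$ share one CountSketch matrix $Q_h$ with parameter $N_h$. As soon as $\vv_B$ is known, we perform two steps.
\begin{enumerate}
\item \textbf{Locate:} Compute $Q_h\Phi^\tr S^{-1}\vv_B$, decode it to $\hat\vc$ by Lemma~\ref{lem:sketch}(b), and set $I_B=\{i:|\hat c_i|\ge1/(8\ell)\}$.
\item \textbf{Estimate:} Form $\tilde\vu$ from $\vv_B$ by Lemma~\ref{lem:sketch}(a), with $q_h$ random vectors that no other block uses. The vector $\vc_B$ has $i$-th entry $\varphi_i^\tr\tilde\vu$ if $i\in I_B$ and $|\varphi_i^\tr\tilde\vu|\ge1/(2\ell)$, and $0$ otherwise.
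\end{enumerate}
The binary expansion of $t$ splits $[0,t)$ into at most $\ell$ blocks, and $\vc_t$ is the sum of their vectors $\vc_B$.

If $\cC$ lies instead in the $\ell_1$ ball with centre $\x_0$ and radius $R$, we apply the routine to $(\cC-\x_0)/R$ and $(\y-\Phi\x_0)/R$ and transform the solution back. The full IFR algorithm, Algorithm~\ref{alg:outer}, does this on balls whose radii halve.

\begin{algorithm}
\caption{Implicit Frame Reconstruction}\label{alg:outer}
\textbf{Input:} $\Phi$, $\y$, a margin $\alpha$, and an accuracy parameter $k\ge1$.\\
\textbf{Output:} A vector $\xh$ with $\Phi\xh=\y$.
\begin{algorithmic}[1]
\State $\varepsilon\gets\alpha/8$,\quad $\x^{(0)}\gets\Psi\y$,\quad $R_0\gets2\nm{\x^{(0)}}_1/\alpha$,\quad $K\gets k+\lceil\log_2(2\sqrt w/\alpha)\rceil$
\For{$j=0,\dots,K-1$}
 \State $\beta_+\gets\nm{\x^{(j)}}_1$,\quad $\beta_-\gets\max\{0,\beta_+-R_j\}$,\quad $\x^{(j+1)}\gets\x^{(j)}$
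 \While{$\beta_+-\beta_->\varepsilon R_j$}
  \State $\beta\gets(\beta_-+\beta_+)/2$
  \State run Algorithm~\ref{alg:inner} on $\cC_\beta=\{\z:\nm{\z-\x^{(j)}}_1\le R_j,\ \nm{\z}_1\le\beta\}$
  \State \textbf{if} it returns a solution \textbf{then} store it in $\x^{(j+1)}$ and set $\beta_+\gets\beta$ \textbf{else} set $\beta_-\gets\beta$
 \EndWhile
 \State $R_{j+1}\gets R_j/2$
\EndFor
\State \textbf{return} $\xh=\x^{(K)}$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Performance}
Theorem~\ref{thm:main} is the recovery guarantee, and Theorem~\ref{thm:approx} applies to arbitrary data. Both follow from Proposition~\ref{prop:main}.

\begin{thm}\label{thm:main}
Let $\Phi\in\R^{m\times n}$ be arbitrary, let $\x$ have margin $\alpha$, and let $\y=\Phi\x+\e$. With probability at least $1-p$, Algorithm~\ref{alg:outer} uses $\Ot\big(k\alpha^{-2}(mn+m^\omega)\big)$ operations and returns $\xh$ with
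\[
 \nm{\xh-\x}_1\le2^{-k}\nm{\x}_1+\frac{30}\alpha\nm{\e}_\Phi .
\]
In particular, suppose that $\Phi$ has the null space property of order $s$ with constant $\rho$, and put $\alpha=(1-\rho)/(1+\rho)$. Then for any $\x\in\R^n$, with the same probability and cost,
\[
 \nm{\xh-\x}_1\le2^{-k}\nm{\x}_1+\frac{31}\alpha\big(\nm{\x-\x^s}_1+\nm{\e}_\Phi\big).
\]
\end{thm}

The algorithm needs neither $s$ nor the noise level. Note that $\nm{\e}_\Phi\le\sqrt{n/A}\,\nm{\e}_2$, where $A=\lambda_{\min}(\Phi\Phi^\tr)$ is the lower frame bound.

\begin{thm}\label{thm:approx}
For any $\Phi$, any $\y\ne\mathbf 0$ and $0<\varepsilon\le1$, we can compute with probability at least $1-p$, in $\Ot(\varepsilon^{-2}(mn+m^\omega))$ operations, vectors $\z$ and $\vu$ with
\[
 \Phi\z=\y,\qquad\nm{\Phi^\tr\vu}_\infty\le1,\qquad\nm{\z}_1\le(1+\varepsilon)\,\y^\tr\vu\le(1+\varepsilon)\nm{\y}_\Phi .
\]
Consequently, if $A\in\R^{n\times d}$ and $[A\ \vb]$ has rank $d+1$, the regression problem $\min_\vv\nm{A\vv-\vb}_\infty$ can be solved to within a factor $1+\varepsilon$ in $\Ot(\varepsilon^{-2}(nd+d^\omega))$ operations.
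\end{thm}

\begin{prop}\label{prop:main}
Let $\cC$ be a non-empty compact convex subset of a given $\ell_1$ ball of radius $R$. With probability at least $1-p$, Algorithm~\ref{alg:inner} returns either
\begin{enumerate}
\item[(i)] a vector $\xh$ with $\Phi\xh=\y$ whose $\ell_1$ distance from $\cC$ is at most $\varepsilon R$, or
\item[(ii)] a vector $\vu$ with $\vu^\tr\y>\vu^\tr\Phi\z$ for all $\z\in\cC$,
\end{enumerate}
after $\Ot(m/\varepsilon^2)$ linear maximisations over $\cC$ and $\Ot(\varepsilon^{-2}(mn+m^\omega))$ further operations.
\end{prop}

We prove two lemmas, then the proposition, and finally the theorems. We may assume that $\cC$ lies in the unit ball. If $\nm{\y}_*>1$, then line~1 gives (ii) by \eqref{eq:frame}, so assume that $\nm{\y}_*\le1$.

The matrices $Q_h$ are reused on vectors that depend on earlier answers. To deal with this we first study the \emph{ideal process}, which omits the Locate step and takes $I_B=\{1,\dots,n\}$. It is too slow to run, but it does not depend on the $Q_h$.

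\begin{lem}\label{lem:diffusion}
Except with probability $(T^2+4nT)e^{-\ell}$, the following hold at all times reached by the ideal process and for all its blocks:
\begin{align}
 \nm{\vr_b-\vr_a}_*^2&\le\Lambda(b-a)\qquad(a\le b),\label{eq:diff}\\
 \nm{\Phi^\tr\tilde\vu-\Phi^\tr S^{-1}\vv_B}_\infty&\le1/(4\ell),\label{eq:block}\\
 \nm{\vc_t-\Phi^\tr S^{-1}\vr_t}_\infty&\le1.\label{eq:acc}
\end{align}
\end{lem}

\begin{proof}
We exclude two families of bad events and then argue deterministically.

First, the random vectors of a block are independent of its displacement. By Lemma~\ref{lem:sketch}(a) and the choice of $q_h$, the probability that $\nm{\vv_B}_*^2\le\Lambda h$ while \eqref{eq:block} fails is at most $2ne^{-\ell}$. There are at most $2T$ blocks.

Second, for $a\le t$ put
\[
 X_{a,t}=\ip{\vr_t-\vr_a}{\Phi(\z_t-\vxi_t)}
\]
if $\vxi_t$ is drawn and $\nm{\vr_t-\vr_a}_*^2\le\Lambda(t-a)$, and put $X_{a,t}=0$ otherwise. Given the past, $\vxi_t$ has mean $\z_t$, so for fixed $a$ these are martingale differences. By \eqref{eq:frame}, $|X_{a,t}|\le2\sqrt{\Lambda(b-a)}$ for $t<b$. Azuma's inequality gives
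\begin{equation}\label{eq:azuma}
 \sum_{t=a}^{b-1}X_{a,t}\le(b-a)\sqrt{8\Lambda\ell}
\end{equation}
except with probability $e^{-\ell}$. There are at most $T^2$ pairs $a<b$.

Assume that none of these events occurs. Suppose that \eqref{eq:diff} holds for all pairs of times up to $t$. Then \eqref{eq:block} holds for every block completed by time $t$. After thresholding, each such $\vc_B$ has $\ell_\infty$ error at most $3/(4\ell)$, so \eqref{eq:acc} holds at time $t$. It therefore suffices to prove \eqref{eq:diff}, which we do by induction on $b$.

Suppose that $\vr_b$ is defined and that \eqref{eq:diff} holds up to time $b-1$. Put
\[
 f_t=\max_{\z\in\cC}\ip{\vr_t}{\Phi\z-\y},\qquad\text{so that }f_0=0 .
\]
For $t<b$, \eqref{eq:acc} and the choice of $\z_t$ give $\ip{\vr_t}{\Phi\z_t-\y}\ge f_t-2$. The process did not stop at line~6, so we also have $f_t\ge-2$. Moreover $\ip{\vr_a}{\Phi\z_t-\y}\le f_a$ and $\nm{\y-\Phi\vxi_t}_*\le2$. Hence for $a\le t<b$,
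\begin{align*}
 \nm{\vr_{t+1}-\vr_a}_*^2-\nm{\vr_t-\vr_a}_*^2
 &=2\ip{\vr_t-\vr_a}{\y-\Phi\z_t}+2X_{a,t}+\nm{\y-\Phi\vxi_t}_*^2\\
 &\le2(f_a-f_t+2)+2X_{a,t}+4 .
\end{align*}
Put $\kappa=4+\sqrt{8\Lambda\ell}\le27\ell^2$. Summing over $t$ and using \eqref{eq:azuma}, we obtain
\begin{equation}\label{eq:regret}
 0\le\nm{\vr_{b'}-\vr_a}_*^2\le2\sum_{t=a}^{b'-1}(f_a-f_t+\kappa)\qquad(a<b'\le b).
\end{equation}

We use \eqref{eq:regret} twice. The first use bounds $f_t$ from above, by the averaging argument of \cite{SZ}. Fix $t<b$, and let $F_j$ be the mean of the last $j$ of the numbers $f_0,\dots,f_t$. Taking $a=t-j$ and $b'=t+1$ in \eqref{eq:regret} gives $F_{j+1}\le f_{t-j}+\kappa$. Therefore
\[
 jF_j=(j+1)F_{j+1}-f_{t-j}\le jF_{j+1}+\kappa\qquad(1\le j\le t).
\]
Since $F_{t+1}\le f_0+\kappa=\kappa$, we conclude that
\[
 f_t=F_1\le\kappa+\kappa\sum_{j=1}^t\frac1j\le\kappa(2+\ln T).
\]
Now use \eqref{eq:regret} again, with $b'=b$. Each summand is at most $\kappa(3+\ln T)+2\le\kappa\ell$. Thus $\nm{\vr_b-\vr_a}_*^2\le54\ell^3(b-a)\le\Lambda(b-a)$, which completes the induction.
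\end{proof}

\begin{lem}\label{lem:cost}
Run Algorithm~\ref{alg:inner} and the ideal process with the same random vectors and the same random draws in line~7. Except with a further probability $2nTe^{-\ell}$, they have the same iterates and output, and the algorithm has the cost stated in Proposition~\ref{prop:main}.
\end{lem}

\begin{proof}
Condition on a run of the ideal process for which Lemma~\ref{lem:diffusion} holds. Its displacements are now fixed, and the $Q_h$ keep their distribution. For a block of length $h$ let $\vc=\Phi^\tr S^{-1}\vv_B$. By \eqref{eq:frame} and \eqref{eq:diff},
\[
 \nm{\vc}_2^2\le\Lambda hn/m .
\]
By Lemma~\ref{lem:sketch}(b), except with probability $2nTe^{-\ell}$, we have $\nm{\hat\vc-\vc}_\infty\le1/(16\ell)$ for all these blocks.

An entry kept by the ideal process has $|c_i|\ge1/(4\ell)$ by \eqref{eq:block}, so it belongs to $I_B$. Thus if the two processes agree up to the end of a block, they compute the same $\vc_B$. By induction they agree throughout. Also, every $i\in I_B$ has $|c_i|\ge1/(16\ell)$, so $|I_B|\le256\ell^2\nm{\vc}_2^2\le N_h=\Ot(hn/m)$.

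We now count operations.

\emph{Preparation.} We compute $L$ and $S^{-1}\y$. The blocks of one length have total length at most $T$, so $\Ot(T)$ random vectors are needed in all. We generate them in advance, $m$ at a time, by matrix multiplication. This costs $\Ot(\varepsilon^{-2}m^\omega)$. Each matrix $Q_h\Phi^\tr$ has $\Ot(hn/m)$ rows and costs $\Ot(mn+hn)$ to form. If $hn\le m^2$, it has only $\Ot(m)$ rows, and we also form $(Q_h\Phi^\tr)S^{-1}$ in $\Ot(m^\omega)$ operations.

\emph{Locate.} If $hn\le m^2$, we apply the stored matrix $(Q_h\Phi^\tr)S^{-1}$ to $\vv_B$. Otherwise we compute $S^{-1}\vv_B$ in $O(m^2)=O(hn)$ operations and then apply $Q_h\Phi^\tr$. In either case the cost, including decoding, is $\Ot(hn)$.

\emph{Estimate.} Forming $\tilde\vu$ costs $O(q_hm)$, and the inner products cost $O(|I_B|m)$. Both are $\Ot(hn)$.

Summing over all blocks gives $\Ot(Tn)$. The other lines of the loop cost $\Ot(n)$ per step, apart from the maximisation, and the output costs $O(mn)$. Since $T=\Ot(m/\varepsilon^2)$, the lemma follows.
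\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Apply Lemma~\ref{lem:frame} with failure probability $p/2$. By Lemma~\ref{lem:cost} it suffices to check the output of the ideal process. If it stops at line~6, then \eqref{eq:acc} gives, for every $\z\in\cC$,
\[
 \ip{\vr_t}{\Phi\z}\le\vc_t^\tr\z_t+1<\ip{\vr_t}{\y},
\]
which is (ii). Otherwise $\bar\z\in\cC$ and
\[
 T(\y-\Phi\bar\z)=\vr_T+\sum_{t<T}\Phi(\vxi_t-\z_t).
\]
The sum, continued by zeros if the process stops early, is a Hilbert space martingale with increments of norm at most $2$. By Pinelis's inequality \cite[Theorem~3.5]{Pin}, its norm exceeds $r$ with probability at most $2e^{-r^2/(8T)}$. Take $r=\sqrt{8\ell T}$. Together with \eqref{eq:diff} this gives $\nm{\y-\Phi\bar\z}_*\le2\sqrt{\Lambda/T}$. By \eqref{eq:frame},
\[
 \nm{\xh-\bar\z}_1\le2\sqrt{\Lambda w/T}\le\varepsilon .
\]
Since $\Phi\Psi$ is the identity, $\Phi\xh=\y$, and (i) holds. The failure probabilities add up to at most $p$.
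\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the cost. To maximise a linear function over $\cC_\beta$, write each $z_i$ as a convex combination of $x_i^{(j)}-R_j$, $x_i^{(j)}$, $x_i^{(j)}+R_j$ and $0$. Replace $|z_i|$ and $|z_i-x_i^{(j)}|$ by the same combinations of their values at these points. This can only overestimate them, and it is exact for combinations of adjacent points. We obtain a linear multiple-choice knapsack problem with two knapsack constraints, which can be solved in $O(n)$ operations \cite{Zem}.

There are $O(K\log(1/\varepsilon))=\Ot(k)$ calls to Algorithm~\ref{alg:inner}. Dividing $p$ among them, we may assume that all are correct. Proposition~\ref{prop:main} then gives the stated cost.

Consider round $j$, and let $\beta^\star=\min\{\nm{\z}_1:\Phi\z=\y,\ \nm{\z-\x^{(j)}}_1\le R_j\}$. A certificate for $\cC_\beta$ shows that $\beta<\beta^\star$, so $\beta_-\le\beta^\star$ throughout the round. The stored vector is always a solution within distance $\varepsilon R_j$ of $\cC_{\beta_+}$. At the end of the round, therefore,
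\begin{equation}\label{eq:round}
 \nm{\x^{(j+1)}}_1\le\beta^\star+\tfrac14\alpha R_j,\qquad\nm{\x^{(j+1)}-\x^{(j)}}_1\le\tfrac98R_j .
\end{equation}

Let $\nu=\nm{\e}_\Phi$ and $\theta=8\nu/\alpha$. Choose $\x'$ with $\Phi\x'=\y$ and $\nm{\x'-\x}_1=\nu$. If $\Phi\z=\y$, then \eqref{eq:margin} with $\vv=\z-\x'$ gives
\begin{equation}\label{eq:sharp}
 \alpha\nm{\z-\x'}_1\le\nm{\z}_1-\nm{\x'}_1+2\nu .
\end{equation}
In particular, $\nm{\x^{(0)}-\x'}_1\le R_0/2+\theta/4\le\max\{R_0,\theta\}$.

Suppose that $R_j\ge\theta$ and $\nm{\x^{(j)}-\x'}_1\le R_j$. Then $\beta^\star\le\nm{\x'}_1$, and \eqref{eq:round} and \eqref{eq:sharp} give
\[
 \nm{\x^{(j+1)}-\x'}_1\le R_j/4+\theta/4\le R_{j+1}.
\]
So the error is at most $\max\{R_j,\theta\}$ up to and including the first index with $R_j<\theta$. From that index on, \eqref{eq:round} shows that the iterates move by at most $9\theta/4$ in total. Thus $\nm{\xh-\x'}_1\le R_K+26\nu/\alpha$.

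Finally, \eqref{eq:frame} gives $\nm{\x^{(0)}}_1\le\sqrt w\,\nm{\x'}_1$, so $R_K\le2^{-k}(\nm{\x}_1+\nu)$. This proves the first bound. For the second, apply the first to the signal $\x^s$ and the noise $\e+\Phi(\x-\x^s)$, using Lemma~\ref{lem:margin}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We maintain numbers $R_-\le R_+$ and vectors $\z$, $\vu$ with
\[
 \Phi\z=\y,\qquad\nm{\z}_1\le(1+\varepsilon/3)R_+,\qquad\nm{\Phi^\tr\vu}_\infty\le1,\qquad\y^\tr\vu\ge R_- .
\]
By \eqref{eq:frame} we may start with $R_-=\nm{\y}_*$, $R_+=\sqrt w\,\nm{\y}_*$, $\z=\Psi\y$ and $\vu=S^{-1}\y/\nm{\y}_*$.

Apply Proposition~\ref{prop:main}, with tolerance $\varepsilon/3$, to the $\ell_1$ ball about the origin of radius $R=(R_-+R_+)/2$. In case (i) we obtain a new $\z$ and set $R_+=R$. In case (ii) we have $\y^\tr\vu>R\nm{\Phi^\tr\vu}_\infty$, so we rescale $\vu$ and set $R_-=R$. After $\Ot(1)$ calls, $R_+\le(1+\varepsilon/3)R_-$, and hence $\nm{\z}_1\le(1+\varepsilon)\y^\tr\vu$. Weak duality gives $\y^\tr\vu\le\nm{\y}_\Phi$.

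For regression, take $\Phi=[A\ \vb]^\tr$ with zero columns deleted, and let $\y$ be the last unit vector. By linear programming duality, the optimal regression value is $1/\nm{\y}_\Phi$. Writing $\vu=(\vu',t)$, the vector $\vv=-\vu'/t$ has residual at most $1/t\le(1+\varepsilon)/\nm{\y}_\Phi$.
\end{proof}

\section{Modifications}\label{sec:mod}

\subsection{Least Squares}
Suppose that $\e=\mathbf 0$ and that $\x$ has margin $\alpha$ and support $\Gamma$ of size $s$. Once $2^{-k}\nm{\x}_1<\frac12\min_{i\in\Gamma}|x_i|$, the support of $\Ht_s(\xh)$ is $\Gamma$. A positive margin forces the columns indexed by $\Gamma$ to be independent. One least squares step on $\Gamma$ therefore returns $\x$ exactly, at a cost of $O(m^\omega)$.

\subsection{Many Signals}
The operations that cost $m^\omega$ involve only $\Phi$ and the random choices. They can be done once and reused for any signals chosen independently of those choices. Each signal then costs $\Ot(k\alpha^{-2}mn)$. For a fixed margin this is, up to logarithms, the cost of $k$ iterations of hard thresholding with a dense matrix.

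\subsection{Sparse Matrices}
Under hypotheses of $\ell_2$ type we can replace the Locate step by the inspection of randomly chosen columns. The term $mn$ then becomes $\nnz(\Phi)$. The argument is in the spirit of stochastic coordinate descent \cite{ST}.

\begin{thm}\label{thm:sparse}
Let $\x$ be $s$-sparse, let $\y=\Phi\x+\e$, let a bound $R_0\ge\nm{\x}_2$ be given, and put $C_2=1040$. Each of the following holds with probability at least $1-p$.
\begin{enumerate}
\item[(a)] Assume the hypotheses of Lemma~\ref{lem:margin}(c) with $\hat s\ge C_2^2s/\mu$, and let $\eta\ge\nm{\e}_2$ be given. In $\Ot(k\nnz(\Phi)/\mu)$ operations we can find $\xh$ with $\nm{\xh-\x}_2\le\max\{2^{-k}R_0,\ 73\eta/\sqrt\mu\}$.
\item[(b)] Assume only that $\nm{\vv}_2\le\nm{\vv}_1/(C_2\sqrt s)$ on $\ker\Phi$, with $s\le m$, and that $\e=\mathbf 0$. In $\Ot\big(k(\frac ms\nnz(\Phi)+m^3)\big)$ operations we can find $\xh$ with $\nm{\xh-\x}_2\le2^{-k}R_0$.
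\end{enumerate}
\end{thm}

\begin{proof}
In case (a), let $\ip{\cdot}{\cdot}$ denote the Euclidean inner product. In case (b), use that of Lemma~\ref{lem:frame} and put $\eta=0$. In both cases $\nm{\varphi_i}_*\le1$ and
\begin{equation}\label{eq:re}
 \nm{\vv}_2\le\tau\nm{\Phi\vv}_*+\nm{\vv}_1/(C_2\sqrt s)\qquad\text{for all }\vv .
\end{equation}
In (a) this follows from \eqref{eq:maurey}, with $\tau=\mu^{-1/2}\ge1$. In (b), apply the hypothesis to $\vv-\Psi\Phi\vv$. By \eqref{eq:tight} and \eqref{eq:frame} we may take $\tau=\sqrt{w/s}+\max_i\sqrt{w_i}$, so $\tau^2=\Ot(m/s)$ by \eqref{eq:weights}.

Let $P=\lceil(72\tau)^2\rceil$. Suppose that $\xh$ is $s$-sparse and that $\vd=\x-\xh$ satisfies $\nm{\vd}_2\le R$, where $R\ge\sqrt P\eta$. We show how to halve $R$. Starting from $\xh=\mathbf 0$, the theorem follows after at most $k$ halvings.

Put $\vb=\y-\Phi\xh=\Phi\vd+\e$, $N=Pn$, $\lambda=R/(P\sqrt s)$, $\vr_0=\mathbf 0$ and $\z=\mathbf 0$. At each step $t<N$, choose $i$ uniformly and compute $c=\ip{\varphi_i}{\vr_t}$. Let $a_t=c/2$ if $|c|\ge\lambda$, and $a_t=0$ otherwise. Add $a_t$ to $z_i$ and set
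\[
 \vr_{t+1}=\vr_t+\vb/N-a_t\varphi_i .
\]
Let $D_t$ be the sum of those squares $\ip{\varphi_i}{\vr_t}^2$ that are at least $\lambda^2$. Conditionally on the past, $\E a_t^2=D_t/(4n)$ and
\[
 \E\nm{\vr_{t+1}}_*^2\le\nm{\vr_t}_*^2+\frac2N\ip{\vr_t}{\vb}+\frac{2\nm{\vb}_*^2}{N^2}-\frac{D_t}{2n}.
\]
Since $\nm{\vb}_*\le2\sqrt nR$, the third term is at most $8R^2/(PN)$. Since $\vd$ is $2s$-sparse,
\[
 \frac2N\ip{\vr_t}{\vb}\le\frac2N\Big(\lambda\sqrt{2s}\,R+R\sqrt{D_t}+\eta\nm{\vr_t}_*\Big)\le\frac{D_t}{4n}+\frac{\nm{\vr_t}_*^2}N+\frac{8R^2}{PN}.
\]
Hence $Z_t=\nm{\vr_t}_*^2+\sum_{j<t}a_j^2$ satisfies $\E Z_{t+1}\le(1+1/N)\E Z_t+16R^2/(PN)$, and so $\E Z_N\le28R^2/P$.

We accept the run if $Z_N\le64R^2/P$ and the inspected columns have at most $16P\nnz(\Phi)$ non-zero entries in total. By Markov's inequality this happens with probability at least $1/2$. We abandon a run as soon as $\sum a_t^2$ or the count of entries exceeds its bound, and repeat. With the required probability, $\Ot(1)$ runs suffice.

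Every non-zero $a_t$ has magnitude at least $\lambda/2$. A run therefore makes $O(Ps)$ non-zero updates, and an accepted run has $\nm{\z}_1\le128\sqrt sR$. Also $\vr_N=\vb-\Phi\z$, so $\nm{\Phi(\z-\vd)}_*\le9R/\sqrt P$. By \eqref{eq:re},
\[
 \nm{\z-\vd}_2\le9\tau R/\sqrt P+130R/C_2\le R/4 .
\]
It follows that $\nm{\Ht_s(\xh+\z)-\x}_2\le R/2$.

To implement a step we use $\vr_t=(t/N)\vb-\Phi\z$. In case (a) we store $\vb$ and $\Phi\z$, and a step costs $O(\nnz(\varphi_i))$. In case (b) we store $S^{-1}\vb$ and $S^{-1}\Phi\z$, and each of the $O(Ps)=\Ot(m)$ non-zero updates costs a further $O(m^2)$.
\end{proof}

\section{Comparison to Previous Algorithms}\label{sec:comparison}

Condition (c) of the main theorem in \cite{Pope} asserts that hard thresholding converges whenever $\delta_{2s}<1$ and the step-length satisfies $3/4<\gamma(1-\delta_{2s})<1$. The proof bounds only the largest eigenvalue of $I-\gamma\Phi_\Gamma^\tr\Phi_\Gamma$, and the assertion is false. Take $\Phi=\mathrm{diag}(\sqrt{3/2},\sqrt{1/2})$ and $\x=(1,0)^\tr$. Then $\delta_2=1/2$, and every permitted $\gamma$ multiplies the error by $1-3\gamma/2<-5/4$ at each iteration. Theorem~\ref{thm:sparse}(a) shows that, for bounded columns, the upper isometry bound can nevertheless be dropped if the lower bound holds at an overestimated sparsity. Theorem~\ref{thm:main} needs neither bound.

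Several other algorithms go beyond the RIP. Iteratively reweighted least squares converges under the null space property \cite{DDFG}, but the global rate proved in \cite{KMS} requires a number of least squares steps that grows linearly with $n$. Restarted first-order methods exploit the margin as we do \cite{RBA}, with an iteration count that depends on the dimension or on conditioning. The nearly linear time algorithm of \cite{KLLST} assumes that a reweighting of the rows restores the RIP.

The closest bounds for arbitrary matrices come from general optimisation. Table~\ref{tab:cost} lists them for a fixed accuracy. The fourth row is obtained by forming $S^{-1/2}\Phi$ explicitly and applying the sampling algorithm of \cite{CHW} to it.

\begin{table}[ht]
\centering
\caption{Cost of solving \eqref{eq:bp} or its dual for a dense matrix, omitting subpolynomial factors and taking $\omega=2.372$.}\label{tab:cost}
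\begin{tabular}{|l|l|}
\hline
\textsc{Method}&\textsc{Cost}\\\hline\hline
Rounding and accelerated gradients \cite{Nes}&$m^{1/2}$ products with $\Phi$, after rounding\\
Lewis weight acceleration \cite{JLS}&$m^{1/3}$ least squares problems\\
Stochastic central path \cite{CLS}&$n^\omega$\\
Explicit rounding and sampling \cite{CCLY,CHW}&$nm^{\omega-1}$\\
Robust interior point method \cite{BLSS,BLL}&$mn+m^{2.5}$\\\hline
IFR&$mn+m^\omega$\\\hline
\end{tabular}
\end{table}

For example, when $n=m^{1.4}$ our cost is nearly linear in the input size $m^{2.4}$, while every other bound in the table is at least $m^{2.5}$. The term $m^\omega$ cannot be lowered without a faster solver for general linear systems. Indeed, when $\Phi$ is square and invertible, every vector has margin $1$ and Theorem~\ref{thm:main} solves $\Phi\x=\y$. Interior point methods keep one advantage: they reach high accuracy in the objective with no dependence on a margin.

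Most individual ingredients of IFR have earlier sources. Rounding before a first-order method goes back at least to \cite{Nes}. The loop of Algorithm~\ref{alg:inner} is a randomised form of herding \cite{Wel}, which is a conditional gradient method \cite{BLO}. Maintaining a matrix-vector product by sketches at dyadic scales appears in \cite{BLSS,CJJS}, and \cite{BLSS} verifies the candidates in order to hide the randomness of a sketch. Estimators like Lemma~\ref{lem:sketch}(a) are used in \cite{LSZ}. What we add is the bound \eqref{eq:diff} on every time interval, and its use to keep the preconditioner implicit. Exact verification of the candidates would cost $m^2$ per step and $m^3$ overall. Because of \eqref{eq:diff}, verification by fresh random vectors needs only $\Ot(m/\varepsilon^2)$ of them in all.

\section{Conclusion}
We have shown that whenever $\ell_1$ minimisation recovers a signal with a fixed margin, each bit of accuracy can be obtained at the cost of one dense least squares problem, up to logarithmic factors. The same cost suffices for approximate $\ell_1$ minimisation and $\ell_\infty$ regression on arbitrary data.

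The results count exact arithmetic operations. We have not studied rounding errors, reduced the logarithmic factors or run simulations. We have replaced $mn$ by $\nnz(\Phi)$ only under the hypotheses of Theorem~\ref{thm:sparse}. Whether $\Ot(\nnz(\Phi)+m^\omega)$ operations suffice under the null space property alone remains open.

\end{document}
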